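# SplitBayes: Private Data Release with Near-Optimal Error on Every Low-Order Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian networks are a standard tool for releasing synthetic data under differential privacy. The best-known method of this kind, PrivBayes, comes with a privacy theorem but no accuracy theorem. A later analysis bounds its error by $\tilde O(d^2/(n\varepsilon))$ for $n$ records with $d$ attributes, provided that the network is known and fits the data exactly.

This paper presents SplitBayes, a polynomial-time $\varepsilon$-differentially private method that needs neither assumption. If the low-order marginals of a dataset are within $\eta$ of those of some unknown model of bounded treewidth, then SplitBayes reproduces every $\alpha$-way marginal of that model, for all $\alpha$ at once, with error $O(\alpha\log d\,(\eta+d\log d/(n\varepsilon)))$. For constant $\alpha\ge2$, the privacy term is optimal up to one factor of $\log d$. Under concentrated differential privacy, $\tilde O(\sqrt d)$ records suffice, which is too few to learn the model in total variation even without privacy. The main tool is a score function of sensitivity $4/n$ that ranks exponentially many partitions of the attributes and still permits exact sampling in polynomial time.

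**Key Words:** differential privacy, synthetic data, Bayesian network, treewidth, marginals

## 1 INTRODUCTION

A data owner who publishes a synthetic table rarely knows which columns will be studied together. A natural goal is therefore that every small set of columns should have nearly the right joint distribution. For arbitrary data, no efficient differentially private method achieves this, assuming one-way functions exist [18]. Efficient methods must exploit structure in the data.

PrivBayes, due to Zhang, Cormode, Procopiuc, Srivastava and Xiao [20], privately selects a Bayesian network, perturbs its tables, and samples from it. Its main theorem [20, Theorem 3.2] states that this pipeline is differentially private. Its accuracy on marginals is supported by experiments. Two obstacles stand in the way of a strong accuracy theorem.

**Error Propagation:** Noise accumulates along paths. Suppose that all $d$ attributes equal one fair bit and that the network is a path. Noise of scale $b\approx d/(n\varepsilon)$, clipped at zero, gives a constant fraction of the links a flip probability of order $b$. The two ends become nearly independent when $n\ll d^2/\varepsilon$.

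**Structure Identification:** Scores are known only approximately, and real data fits no model exactly. Edges that look almost equally good in isolation can imply very different long-range correlations. This defeats greedy edge selection even for trees and without privacy [3].

### 1.1 Related Work

The closest accuracy result is by Li, Wang and Cheng [13]. For Boolean data that factorizes exactly over a given network of degree $k$, they bound the total variation error of PrivBayes by $\tilde O(4^kd^2/(n\varepsilon))$. Private spanning tree algorithms [16] control the weight of a Chow–Liu tree rather than its marginals. Private learners for Markov random fields [19] recover parameters or graphs under bounds on the interaction strengths.

General-purpose methods such as private multiplicative weights [11] and private hypothesis selection [5] take time exponential in $d$ here. Ghazi et al. [9] obtain polynomial time when the *workload* has bounded treewidth, and they note that PrivBayes lacks an accuracy guarantee. The workload of all two-way marginals has treewidth $\Omega(d)$, so their result does not make it tractable. Boedihardjo et al. [2] handle arbitrary data efficiently, but they bound the average error over marginals rather than the maximum.

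Without privacy, Bresler and Karzand [4] proposed judging a learned tree by its low-order marginals. Boix-Adserà, Bresler and Koehler [3] gave an algorithm that tolerates misfit, for binary tree Ising models with no external field. In that special case they lose only a constant factor on pairwise marginals, where we lose $\log d$.

We borrow several ideas. Balanced separators and decompositions of logarithmic depth are classical [1, 17]. Narasimhan and Bilmes [15] and Chechetka and Guestrin [7] learn junction trees from conditional independence tests. The latter merge a small set of variables when all its bipartitions are dependent, and they prove a local-to-global inequality whose loss grows with $d$. Our Definition 4.3 and Lemma 4.5 adapt these two ideas, with a loss that depends on the size of the queried set instead. Sampling an exponential mechanism by counting the outcomes at each score was used for top-$k$ selection in [10].

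### 1.2 Our Contributions

SplitBayes keeps the privacy guarantee of PrivBayes and, like it, takes no workload as input. It adds an accuracy guarantee that holds for every dataset (Theorem 3.2). The guarantee involves the misfit $\eta$ between the data and any model of treewidth $w$. It requires no knowledge of the graph or its order, and no bounds on probabilities or edge strengths. Table 1 gives the comparison.

*Table 1. Maximum error on marginals of constant order under $\varepsilon$-differential privacy, for fixed width and domain size.*

| Method | Assumption | Time | Error |
|---|---|---|---|
| PrivBayes [20] | none | polynomial | no bound |
| Li et al. [13] | known network, exact fit | polynomial | $\tilde O(d^2/(n\varepsilon))$ |
| Multiplicative weights [11] | none | exponential | $\tilde O((d/(n\varepsilon))^{1/3})$ |
| **SplitBayes** | none | polynomial | $O(\eta\log d+d\log^2d/(n\varepsilon))$ |
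| **Lower bound** | data drawn from a tree | any | $\Omega(\min\{1,d\log d/(n\varepsilon)\})$ |

To our knowledge, no earlier polynomial-time method attains this rate, even for trees. Section 5 reduces the privacy term to $\tilde O(\sqrt d/(n\sqrt\rho))$ under $\rho$-concentrated privacy, which is also optimal up to logarithms.

Bounded treewidth covers all networks of degree one and all polytrees of bounded degree, but not all networks of degree two. Section 6 shows that, assuming one-way functions, the guarantee cannot be extended to the latter.

## 2 PRELIMINARIES

The dataset $D$ has $n$ records over a set $\mathcal A$ of $d\ge2$ attributes, each with at most $\ell$ values. We identify $D$ with its empirical distribution. Running times count real arithmetic operations and draws from standard distributions at unit cost.

### 2.1 Differential Privacy

Two datasets are neighbors if one arises from the other by replacing a record. An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP) if passing to a neighbor changes the probability of any event by a factor of at most $e^\varepsilon$. The sensitivity of a function is its largest change between neighbors.

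Adding Laplace noise of scale $\Delta/\varepsilon$ to a vector of $L_1$ sensitivity $\Delta$ is $\varepsilon$-DP [8]. For a score $f$ of sensitivity $\Delta$ on a finite set $\Omega$, the exponential mechanism [14] picks $\omega$ with probability proportional to $\exp(-\varepsilon f(\omega)/(2\Delta))$. It is $\varepsilon$-DP, and with probability at least $1-\beta$,

$$f(\omega)\le \min f+\frac{2\Delta}{\varepsilon}\ln\frac{|\Omega|}{\beta}.\tag{1}$$

### 2.2 Bayesian Networks and Treewidth

A Bayesian network draws its variables in order, each from a table indexed by some earlier variables, its parents. Its degree is the largest number of parents.

We write $P[A]$ for a marginal and $P[A\mid B]$ for a conditional distribution. The latter copies the attributes in $A\cap B$, and it draws the others uniformly if the condition has probability zero. A product of such terms denotes sequential sampling. We write $\mathrm{TV}$ for total variation distance and use two facts about it.

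**(F1)** Suppose that two procedures draw the same variables in the same order, using conditionals $K_i$ and $K_i'$. Their distance is at most $\sum_i\mathbb E\,\mathrm{TV}(K_i,K_i')$, where the expectation is over the history of the first procedure. This follows by coupling them step by step.

**(F2)** $\mathrm{TV}(P[B\cup C],\,P[B]\,P'[C\mid B])\le2\,\mathrm{TV}(P[B\cup C],P'[B\cup C])$. This is the triangle inequality through $P'[B\cup C]$.

*Definition 2.1 (Treewidth).* A distribution $P$ has treewidth at most $w$ if there is a tree whose nodes carry sets of at most $w+1$ attributes, called bags, such that the nodes containing any given attribute form a nonempty subtree, and $P$ is a product of nonnegative functions of the bags.

Throughout, $s=w+1$. Deleting a node breaks the tree into *branches*, and each attribute outside its bag occurs in exactly one branch.

**Lemma 2.2 (cf. [17]).** *Let $P$ have treewidth at most $w$.*

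*(a) For any bag $J$ and any $S\subseteq\mathcal A$, the branches at $J$ are independent given $J\cup S$.*

*(b) For any $Z\subseteq\mathcal A$, there are a bag $S$ and a partition $(V_1,V_2)$ of $\mathcal A\setminus S$ such that $V_1$ and $V_2$ are independent given $S$, and $|Z\cap V_j|\le2|Z|/3$ for $j=1,2$.*

*Proof.* (a) Once the values on $J\cup S$ are fixed, each factor involves at most one branch.

(b) Walk through the tree, moving into a branch whenever it holds more than $|Z|/2$ attributes of $Z$ outside the current bag. The walk never reverses, since the two majorities would be disjoint. Let $S$ be the bag where it stops. If some branch holds at least $|Z|/3$ such attributes, let it form $V_1$. Otherwise, add branches to $V_1$ until it holds that many or none remain. □

*Definition 2.3 (Misfit).* $\eta(D,P)=\max_{|A|\le7s}\mathrm{TV}(D[A],P[A])$.

## 3 SOLUTION OVERVIEW

SplitBayes has the same three phases as PrivBayes: it selects a network, perturbs tables, and samples. The network is built by recursive splitting, so each attribute lies only $O(\log d)$ tables from the root.

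**Construction of the Network.** A *task* is a pair $(W,B)$ of disjoint sets of attributes with $W\ne\emptyset$. It asks us to generate $W$ given values for $B$. Its *target* is $Z=W$ at even depths of the recursion and $Z=B$ at odd depths.

A *split* of the task is a triple $(S,U_1,U_2)$ such that

1. $S\subseteq\mathcal A$ and $|S|\le s$;
2. $(U_1,U_2)$ partitions $(W\cup B)\setminus S$, with empty parts allowed;
3. $|Z\cap U_j|\le2|Z|/3$ for $j=1,2$.

Splits always exist. Note that $S$ may contain attributes outside $W\cup B$. This ensures that a good separator remains available after imperfect earlier choices.

> **Algorithm 1: Build$(W,B)$**, first called on $(\mathcal A,\emptyset)$ at depth 0
> 1. Privately choose a split $(S,U_1,U_2)$, as described in Section 4.
> 2. For each $j\in\{1,2\}$ with $W\cap U_j\neq\emptyset$, call Build$(W\cap U_j,\ (B\cap U_j)\cup S)$.

Write $W_t,B_t,S_t$ for the sets at task $t$, and let $h=2\lfloor\log_{3/2}d\rfloor+1$.

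**Lemma 3.1.** *In every execution, $|B_t|\le6s$ for all $t$, each attribute lies in $W_t$ for at most $h$ tasks, and there are at most $6d$ tasks.*

*Proof.* If $|B|\le5s$ at an even depth, then $|B|\le6s$ at the next depth, and $|B|\le4s+s$ at the one after.

The tasks with $a\in W_t$ form a path from the root. Along it, $|W_t|$ never grows, and it is multiplied by at most $2/3$ after each even depth. So the path has at most $h$ tasks, and $\sum_{t:a\in W_t}1/|W_t|\le2\sum_{i\ge0}(2/3)^i=6$. Summing this over $a$ counts every task once. □

**Generation of Noisy Tables.** For each task, add Laplace noise of scale $b=24d/(n\varepsilon)$ to each cell of $D[B_t\cup S_t]$. Let $D_t^*$ be a distribution nearest to the result in $L_1$. Clipping at zero and normalizing gives one, and if no entry is positive, any distribution will do. There are at most $6d$ tables, each of sensitivity $2/n$, so this phase is $(\varepsilon/2)$-DP.

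**Generation of Synthetic Data.** To draw a record, start at the root. Task $t$ receives values for $B_t$ and extends them to $S_t$ using $D_t^*[S_t\mid B_t]$. It writes the values of $W_t\cap S_t$ to the record. It then passes the relevant values to its children, which run independently.

Each attribute is written exactly once. Values drawn for $S_t\setminus(W_t\cup B_t)$ are auxiliary copies, used only below $t$. The procedure is thus a Bayesian network of degree less than $7s$ on at most $6sd$ nodes, some of them hidden. We denote the distribution of the written record by $Q$.

**Privacy and Accuracy Guarantee.** Our main result is the following.

**Theorem 3.2.** *For every $w\ge0$, $\varepsilon>0$ and $\beta\in(0,1/2)$, SplitBayes is $\varepsilon$-DP and runs in time $n(d\ell)^{O(s)}$. For every dataset $D$, with probability at least $1-\beta$, the following holds for all $P$ of treewidth at most $w$ and all $A\subseteq\mathcal A$:*

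$$\mathrm{TV}(Q[A],P[A])\le C\,|A|\log d\left(s^2\,\eta(D,P)+\frac{d\,\big(s^3\log(d/\beta)+\ell^{7s}\big)}{n\varepsilon}\right).$$

*Here $C$ is an absolute constant.*

**Corollary 3.3.** *Fix $w$, $\ell$ and $\beta$. Each of the following holds with probability at least $1-2\beta$.*

*(a) For $\alpha\ge7s$, let $\mathrm{OPT}_\alpha=\inf_P\max_{|A|\le\alpha}\mathrm{TV}(D[A],P[A])$, where $P$ ranges over distributions of treewidth at most $w$. Then*

$$\max_{|A|\le\alpha}\mathrm{TV}(Q[A],D[A])=O\!\left(\alpha\log d\cdot\mathrm{OPT}_\alpha+\frac{\alpha d\log^2d}{n\varepsilon}\right).$$

*(b) If the records are drawn independently from a distribution $P$ of treewidth at most $w$, then for all $\alpha$,*

$$\max_{|A|\le\alpha}\mathrm{TV}(Q[A],P[A])=O\!\left(\frac{\alpha\log^{3/2}d}{\sqrt n}+\frac{\alpha d\log^2d}{n\varepsilon}\right).$$

*Proof.* Part (a) is the triangle inequality. For (b), Hoeffding's inequality and a union bound over the $d^{O(1)}$ cells give $\eta(D,P)=O(\sqrt{\log d/n})$ with probability $1-\beta$. □

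## 4 PRIVATE NETWORK CONSTRUCTION

This section explains how splits are chosen and proves Theorem 3.2.

### 4.1 A First-Cut Solution

A good split has sides that are nearly independent given $S$. We measure this by a conditional version of the score $R$ of [20]. For disjoint sets $A_1,A_2,S$, let

$$R_P(A_1,A_2\mid S)=\mathrm{TV}\big(P[S\cup A_1\cup A_2],\ P[S]\,P[A_1\mid S]\,P[A_2\mid S]\big).$$

The next two lemmas hold for arbitrary distributions.

**Lemma 4.1.** *If the marginals of $P$ and $P'$ on $S\cup A_1\cup A_2$ are at distance $\delta$, then $|R_P(A_1,A_2\mid S)-R_{P'}(A_1,A_2\mid S)|\le4\delta$.*

*Proof.* The second argument in the definition of $R_P$ equals $P[S\cup A_1]\,P[A_2\mid S]$. By (F1) and (F2), it moves by at most $\delta+2\delta$ when $P$ is replaced by $P'$. The first argument moves by $\delta$. □

**Lemma 4.2.** *Let $S,V_1,V_2$ be disjoint, let $A_j,B_j\subseteq V_j$, and put $E=S\cup B_1\cup B_2$. Then*

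$$\mathrm{TV}\big(P[E\cup A_1\cup A_2],\ P[E]\,P[A_1\mid S\cup B_1]\,P[A_2\mid S\cup B_2]\big)\le2R_P(A_1\cup B_1,A_2\cup B_2\mid S).$$

*Proof.* Compare both distributions with $P[S]\prod_jP[B_j\mid S]\,P[A_j\mid S\cup B_j]$. The first is at distance $R_P(A_1\cup B_1,A_2\cup B_2\mid S)$ from it. The second is at distance $R_P(B_1,B_2\mid S)$, which is no larger, by marginalization. □

One might now score a split by $R_D(U_1,U_2\mid S)$. Its sensitivity is small, but two problems remain. When the sides are large, the records are too sparse in their joint domain, so the score can be near 1 even for samples of independent bits. There are also exponentially many splits to consider.

### 4.2 An Improved Solution

We address both problems by testing only small sets.

*Definition 4.3 (Cohesion and Split Score).* Let $|S|\le s$. The *cohesion* of a set $A\subseteq\mathcal A\setminus S$ with $2\le|A|\le2s$ is

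$$c_D(A\mid S)=\min R_D(A',A''\mid S),$$

where the minimum is over partitions of $A$ into two nonempty parts. For disjoint $U_1,U_2\subseteq\mathcal A\setminus S$, define

$$G(S,U_1,U_2)=\min_{(V_1,V_2)}\ \max_A\ c_D(A\mid S).$$

Here $(V_1,V_2)$ ranges over partitions of $\mathcal A\setminus S$ with $U_j\subseteq V_j$. The set $A$ ranges over subsets of $\mathcal A\setminus S$ of size at most $2s$ that meet both $V_1$ and $V_2$. An empty maximum is 0.

Thus $G$ certifies a partition of *all* attributes outside $S$, which the accuracy proof needs. We release only its restriction to the current task, which keeps the privacy cost low.

**Theorem 4.4.** *The sensitivity of $G$ is at most $4/n$. For every $P$ of treewidth at most $w$, every task has a split with $G\le4\eta(D,P)$.*

*Proof.* Neighbors are at distance at most $1/n$, so each $R_D$ has sensitivity at most $4/n$ by Lemma 4.1. Minima and maxima over data-independent ranges preserve this bound.

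Next, apply Lemma 2.2(b) to the target $Z$, and let $U_j=(W\cup B)\cap V_j$. Any set $A$ in the maximum has $R_P(A\cap V_1,A\cap V_2\mid S)=0$ and $|A\cup S|\le3s$. Lemma 4.1 then gives $c_D(A\mid S)\le4\eta(D,P)$. □

Conversely, a small score implies approximate independence for sets of any size, with no loss in $d$. The proof is in the appendix.

**Lemma 4.5.** *Let $P$ have treewidth at most $w$. For all $A_1\subseteq U_1$ and $A_2\subseteq U_2$,*

$$R_P(A_1,A_2\mid S)\le128\,s\,(|A_1|+|A_2|)\,\big(G(S,U_1,U_2)+4\eta(D,P)\big).$$

### 4.3 Computation of G

For $\theta\ge0$, let $H_{S,\theta}$ be the hypergraph on $\mathcal A\setminus S$ whose edges are the sets of cohesion greater than $\theta$. A partition cuts no edge exactly when its sides are unions of connected components. Hence

$$G(S,U_1,U_2)\le\theta\iff\text{no component of }H_{S,\theta}\text{ meets both }U_1\text{ and }U_2.\tag{2}$$

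**Lemma 4.6.** *The exponential mechanism with score $G$, over all splits of a task, can be sampled exactly in time $n(d\ell)^{O(s)}$.*

*Proof.* Compute all cohesions by enumeration. Let $0=\theta_0<\dots<\theta_m$ list their distinct values together with 0. Every value of $G$ is in this list.

Let $N(S,i)$ be the number of splits with separator $S$ and score at most $\theta_i$. By (2), these correspond to the two-colorings of those components of $H_{S,\theta_i}$ that meet $W\cup B$, such that each color receives at most $2|Z|/3$ elements of $Z$. A dynamic program counts them by processing the components in order and tracking how many elements of $Z$ have color 1. Tracing back through its table samples one uniformly.

Let $\varepsilon'$ be the budget. Put $f_i=\exp(-\varepsilon'n\theta_i/8)$ and $f_{m+1}=0$. Draw $(S,i)$ with probability proportional to $N(S,i)(f_i-f_{i+1})$, and then draw one of the $N(S,i)$ splits uniformly. A split of score $\theta_j$ receives total weight $\sum_{i\ge j}(f_i-f_{i+1})=f_j$, as required. □

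### 4.4 Accuracy and Choice of Budgets

We first show that errors add along the recursion and are never amplified.

**Lemma 4.7.** *Suppose that every chosen split has score at most $\sigma$, and that $\mathrm{TV}(D_t^*,D[B_t\cup S_t])\le\nu$ for all $t$. Let $P$ have treewidth at most $w$, and let $\eta=\eta(D,P)$. Then for all $A\subseteq\mathcal A$,*

$$\mathrm{TV}(Q[A],P[A])\le|A|\,h\,\kappa,\qquad\text{where }\kappa=1792\,s^2(\sigma+4\eta)+2(\eta+\nu).$$

*Proof.* For $A\subseteq W_t$, let $K_t[A\mid B_t]$ be the distribution of the values written for $A$ when sampling starts at task $t$. Define

$$e_t(A)=\mathrm{TV}\big(P[B_t\cup A],\ P[B_t]\,K_t[A\mid B_t]\big).$$

Then $e_t(\emptyset)=0$, and at the root $e_t(A)=\mathrm{TV}(P[A],Q[A])$.

Fix a task $t=(W,B)$ with split $(S,U_1,U_2)$ and children $t_1,t_2$, and fix a nonempty $A\subseteq W$. Let $A_j=A\cap U_j$ and $B_j'=(B\cap U_j)\cup S$. If child $j$ is absent, then $A_j=\emptyset$ and its terms below are trivial. We transform $P[B\cup S\cup A]$ in three steps.

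1. Replace it by $P[B\cup S]\,P[A_1\mid B_1']\,P[A_2\mid B_2']$. By Lemmas 4.2 and 4.5, this costs at most $256s(|A|+6s)(\sigma+4\eta)\le1792s^2|A|(\sigma+4\eta)$.
2. Replace each $P[A_j\mid B_j']$ by $K_{t_j}[A_j\mid B_j']$. The values on $B_j'$ have distribution exactly $P[B_j']$, so by (F1) this costs at most $e_{t_1}(A_1)+e_{t_2}(A_2)$.
3. Replace $P[B\cup S]$ by $P[B]\,D_t^*[S\mid B]$. Since $|B\cup S|\le7s$, (F2) bounds the cost by $2(\eta+\nu)$.

The marginal of the result on $B\cup A$ is $P[B]\,K_t[A\mid B]$. Therefore

$$e_t(A)\le|A|\kappa+e_{t_1}(A_1)+e_{t_2}(A_2).$$

Unrolling from the root gives $\kappa\sum_t|A\cap W_t|$, which is at most $|A|h\kappa$ by Lemma 3.1. □

*Proof of Theorem 3.2.* Let $L=\ln\big((d+1)^s\,2^{6s}\cdot12d/\beta\big)=O(s\log(d/\beta))$. At task $t$, choose the split by the exponential mechanism with score $G$ and budget

$$\varepsilon_t=\frac\varepsilon2\cdot\frac{|W_t|+L}{d(h+6L)}.$$

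*Privacy.* Each $\varepsilon_t$ is determined by the earlier splits. By Lemma 3.1, $\sum_t\varepsilon_t\le\varepsilon/2$ in every execution. The probability of a sequence of splits is a product of conditional probabilities, so it changes by a factor of at most $e^{\varepsilon/2}$ between neighbors. The tables use the remaining $\varepsilon/2$, and sampling does not access $D$.

*Time.* The bound follows from Lemmas 3.1 and 4.6.

*Accuracy.* Task $t$ has at most $(d+1)^s2^{|W_t|+6s}$ splits. By (1), except with conditional probability $\beta/(12d)$, its chosen score exceeds the minimum by at most

$$\frac{8(|W_t|+L)}{n\varepsilon_t}=\frac{16d(h+6L)}{n\varepsilon}=:\xi.$$

For the tables, let $Y$ be the $L_1$ norm of the noise added at task $t$. Projection at most doubles the $L_1$ error, so $\mathrm{TV}(D_t^*,D[B_t\cup S_t])\le Y$. Now $Y$ is a sum of at most $\ell^{7s}$ independent exponential variables of mean $b$, so $\mathbb E\,e^{Y/(2b)}\le2^{\ell^{7s}}$. Hence, except with probability $\beta/(12d)$,

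$$Y\le\nu:=2b\big(\ell^{7s}+\ln(12d/\beta)\big).$$

By a union bound, all these events hold with probability at least $1-\beta$. None of them refers to $P$. When they hold, Theorem 4.4 lets us apply Lemma 4.7 to every $P$, with $\sigma=4\eta(D,P)+\xi$. This gives the stated bound. □

## 5 EXTENSION TO CONCENTRATED PRIVACY

An algorithm is $\rho$-zCDP if, for all $\lambda>1$, its outputs on neighbors have Rényi divergence of order $\lambda$ at most $\rho\lambda$. We use the following facts from Bun and Steinke [6].

- An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP, and the parameters add under adaptive composition.
- Gaussian noise of variance $\Delta^2/(2\rho)$ gives $\rho$-zCDP for a vector of $L_2$ sensitivity $\Delta$.
- On datasets differing in $T$ records, the outputs have KL divergence at most $\rho T^2$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

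To benefit from this composition rule, we assemble each split from many small choices.

> **Algorithm 2: ChooseSplit$(W,B)$**
> 1. Among the sets $S$ that occur in some split, choose one by the $\varepsilon_0$-DP exponential mechanism. The score $g(S)$ is the least value of $G$ over splits with separator $S$.
> 2. Place each attribute of $(W\cup B)\setminus S$ in its own group.
> 3. While there are at least two groups, choose a pair $u,v$ from different groups by the $\varepsilon_0$-DP exponential mechanism with score $-G(S,\{u\},\{v\})$. If, after merging their groups, some split with separator $S$ would still keep every group whole, merge them. Otherwise, leave the loop.
> 4. Return the lexicographically first split with separator $S$ that keeps every group whole.

Both scores have sensitivity at most $4/n$. The feasibility tests do not access $D$. All steps take polynomial time, by (2) and the dynamic program of Lemma 4.6.

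**Theorem 5.1.** *Fix $w$ and $\ell$. There is a polynomial-time $\rho$-zCDP version of SplitBayes with the following property. For every $D$, with probability at least $1-\beta$, for all $P$ of treewidth at most $w$ and all $A\subseteq\mathcal A$,*

$$\mathrm{TV}(Q[A],P[A])=O\!\left(|A|\log d\left(\eta(D,P)+\frac{\sqrt{d\log d}\,\log(d/\beta)}{n\sqrt\rho}\right)\right).$$

*Proof.* Task $t$ makes at most $|W_t|+6s$ selections, so there are at most $M=dh+36sd$ in total. With $\varepsilon_0=\sqrt{\rho/M}$, they are together $(\rho/2)$-zCDP. The tables have joint $L_2$ sensitivity at most $\sqrt{12d}/n$. We perturb them with Gaussian noise of variance $12d/(n^2\rho)$, which uses the other $\rho/2$. With probability $1-\beta/2$, this gives $\nu=O(\sqrt{d\log(d/\beta)}/(n\sqrt\rho))$.

By (1), with probability $1-\beta/2$ every selection is within

$$\xi=\frac8{n\varepsilon_0}\ln\frac{2M(d+1)^{2s}}{\beta}$$

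of optimal. We claim that each returned split then has score at most $g(S)+\xi$.

By (2), the score of a split is the maximum of $G(S,\{u\},\{v\})$ over the pairs that it separates. If at most one group remains, the score is 0. Otherwise, the loop ended with a rejected merge. Fix a split attaining $g(S)$. It must separate some selected pair, possibly the last one, since otherwise it would show that the rejected merge was feasible. That pair has value at most $g(S)$. When it was selected, all pairs in different groups therefore had value at most $g(S)+\xi$. Groups only grow, so the returned split separates only such pairs. This proves the claim.

Theorem 4.4 gives $g(S)\le4\eta(D,P)+\xi$. Now apply Lemma 4.7 with $\sigma=4\eta(D,P)+2\xi$. □

For independent samples from $P$, error $\gamma$ on all $\alpha$-way marginals is thus achieved with $n=\tilde O\big(\alpha^2/\gamma^2+\alpha\sqrt d/(\gamma\sqrt\rho)\big)$ records.

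## 6 LOWER BOUNDS

### 6.1 The Privacy Term

The following bound uses the standard packing approach [6, 12].

**Theorem 6.1.** *There is a constant $c>0$ such that the following holds for all large $d$. Let $\mu=\min\{1,\,cd\ln d/(n\varepsilon)\}$. For every $\varepsilon$-DP algorithm, there is a binary distribution $P$ of treewidth one such that, given $n$ samples from $P$, the algorithm errs by at least $\mu/8$ on some two-way marginal with probability at least $1/2$. For $\rho$-zCDP with $\rho\le1$, the same holds with $\mu=\min\{1,\,c\sqrt{d\ln d}/(n\sqrt\rho)\}$.*

*Proof.* Let $m=\lfloor(d-1)/2\rfloor$, and let $\pi$ be a uniformly random permutation of $\{1,\dots,m\}$. Under $P_\pi$, a root bit equals 1 with probability $\mu$. Its children $Y_1,\dots,Y_m$ are independent fair bits if the root is 1, and are zero otherwise. Each $Y_i$ has a child $Y'_{\pi(i)}=Y_i$. Any remaining attribute is zero.

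The event $Y_i=Y_j'=1$ has probability $\mu/2$ if $j=\pi(i)$, and $\mu/4$ otherwise. So error below $\mu/8$ reveals $\pi$.

The dataset differs from the all-zero dataset $D_0$ in $T\sim\mathrm{Bin}(n,\mu)$ records. For an algorithm $\mathcal M$, convexity gives

$$I(\pi;\mathcal M(D))\le\mathbb E\,\mathrm{KL}(\mathcal M(D)\,\|\,\mathcal M(D_0)).$$

The right side is at most $\varepsilon\,\mathbb ET=\varepsilon\mu n$ under $\varepsilon$-DP. It is at most $\rho\,\mathbb ET^2\le\rho(\mu n+\mu^2n^2)$ under $\rho$-zCDP. For $c\le1$, both are at most $2cd\ln d$. By Fano's inequality, $\pi$ is recovered with probability at most $(2cd\ln d+\ln2)/\ln m!$, which is below $1/2$ for small $c$ and large $d$. □

This error is not explained by misfit. Under $\varepsilon$-DP with $\varepsilon\le1$ and $\mu<1$, we have $\mu n=\Omega(d\log d)$. Every cell other than the all-zero cell has probability at most $\mu$, so Bernstein's inequality gives $\eta(D,P_\pi)=O(\mu/\sqrt d)$ with high probability. For marginals of constant order at least two, the privacy term of Theorem 3.2 is therefore within a factor $O(\log d)$ of optimal.

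### 6.2 Treewidth Cannot Be Replaced by Degree

Ullman and Vadhan [18] prove the following, assuming one-way functions. There is a constant $\gamma_0>0$ such that, for any polynomial number of binary records, no polynomial-time 1-DP algorithm outputs, on every input and with high probability, a synthetic dataset with all two-way marginals accurate to $\gamma_0$. Some misfit term is thus unavoidable. Their result also limits the class of models.

**Theorem 6.2.** *Assume that one-way functions exist, and fix integers $r\ge2$ and $c\ge1$. No polynomial-time $\varepsilon$-DP algorithm has the following guarantee, even if it is given the graph. For every binary dataset $D$ and every degree-two Bayesian network $P$ on that graph, with high probability it outputs a sampler whose two-way marginals differ from those of $P$ by at most*

$$(\log d)^c\max_{|A|\le r}\mathrm{TV}(D[A],P[A])+\frac{d^c}{n\varepsilon}.$$

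*Proof.* We pad an arbitrary dataset $D_0$, with $n_0$ records and $m$ binary attributes, so that it nearly fits such a network. By Hoeffding's inequality, there is a list $y^1,\dots,y^m$ of records of $D_0$ whose marginals of order at most $r$ are within $O(\sqrt{\log m/m})$ of those of $D_0$. The network $P$ has three parts.

- *Flags.* The bits $F_i=\mathbf 1[i\ge\tau]$, for $\tau$ uniform in $\{1,\dots,m\}$, form a Markov chain. Put $F_0=0$.
- *Gadgets.* Gadget $i$ has its own nodes $v_j,u_j,g_{a,j}$. Set $v_0=F_i\wedge\neg F_{i-1}$. For $1\le j\le m$, let $v_j=0$ with probability $1/(m-j+1)$, and $v_j=v_{j-1}$ otherwise. Set $u_j=v_{j-1}\wedge\neg v_j$. For each coordinate $a$, set $g_{a,0}=0$ and $g_{a,j}=g_{a,j-1}\vee(u_j\wedge y_a^j)$. If $i\ne\tau$, all these nodes are zero. If $i=\tau$, the output $(g_{a,m})_a$ is a uniform member of the list.
- *Registers.* The vector $Y_i$ is the bitwise OR of $Y_{i-1}$ and the output of gadget $i$, with $Y_0=0$.

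This network has degree two and $d=\Theta(m^3)$ nodes. Its graph depends only on $m$.

Form $D$ by replacing each record $x$ of $D_0$ with $m$ records, one for each value of $\tau$. Each has the corresponding flags, zeros in all gadgets, and registers $Y_i=F_i\,x$.

A set of at most $r$ attributes meets gadget $\tau$ with probability at most $r/m$. Apart from that event, its values under $D$ and under $P$ are the same function of $\tau$ and of at most $r$ coordinates of an independent record. That record is drawn from $D_0$ in one case and from the list in the other. So the maximum in the statement is $O(\sqrt{\log m/m})$.

Take $n_0=d^{c+1}$ and run the supposed algorithm on $D$ with $\varepsilon=1/m$. This is 1-DP with respect to $D_0$, and the error bound is $o(1)$. Polynomially many draws of the register $Y_m$ then form a synthetic dataset whose two-way marginals are within $o(1)$ of those of $D_0$. This contradicts [18]. □

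## 7 CONCLUDING REMARKS

A privately constructed Bayesian network can preserve every low-order marginal at nearly the optimal rate, whenever the data is locally close to a model of bounded treewidth. The network that achieves this need not resemble the underlying model. It is shallow, and it may use several hidden copies of an attribute.

Our results are theoretical, and we report no experiments. Tables over $7(w+1)$ attributes are too large for most applications, so reducing this constant is the first practical step. We also do not know whether the factor $\log d$ from the depth of the recursion can be removed in polynomial time. For marginals of constant order, doing so would close the gap to Theorem 6.1 under pure privacy.

## APPENDIX: PROOF OF LEMMA 4.5

Let $(V_1,V_2)$ attain the minimum in the definition of $G$, and put $\theta=G(S,U_1,U_2)+4\eta(D,P)$. By Lemma 4.1, every set $E\subseteq\mathcal A\setminus S$ of size at most $2s$ that meets both sides has a partition into nonempty parts with $R_P(E',E''\mid S)\le\theta$.

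For any $E\subseteq\mathcal A$, abbreviate $R(E)=R_P(E\cap V_1,E\cap V_2\mid S)$. Call a distribution *separated* if its attributes in $V_1$ and in $V_2$ are independent given $S$. By Lemma 4.1, if $P[S\cup E]$ is within $\delta$ of a separated distribution, then $R(E)\le4\delta$.

**Step 1: Small sets.** Let $E\subseteq\mathcal A\setminus S$ with $1\le|E|\le2s$. We show by induction that there is a conditional distribution $K_E$ of $E$ given $S$ such that $P[S]K_E$ is separated and lies within $(|E|-1)\theta$ of $P[S\cup E]$.

If $E$ lies on one side, take $K_E=P[E\mid S]$. Otherwise, take the partition $(E',E'')$ above and let $K_E=K_{E'}K_{E''}$. The result is separated. By (F1) and the triangle inequality, its error is at most

$$\theta+(|E'|-1)\theta+(|E''|-1)\theta=(|E|-1)\theta.$$

It follows that

$$R(E)\le8s\theta\qquad\text{whenever }|E|\le2s.\tag{3}$$

**Step 2: A short description of $P$ on the query.** Let $A=A_1\cup A_2$, which we may assume is nonempty. Root the tree of Definition 2.1. For each $a\in A$, mark one node whose bag contains $a$. Then close the marked set under lowest common ancestors. This leaves $m\le2|A|-1$ marked nodes.

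Number them so that ancestors come first, and call their bags $J_1,\dots,J_m$. For $i>1$, let $p(i)$ be the nearest marked proper ancestor of $i$, and put $I_i=J_{p(i)}$. Put $I_1=\emptyset$.

No marked node $j<i$ lies in the same branch at $p(i)$ as $i$. If one did, the lowest common ancestor of $i$ and $j$ would be a marked node strictly below $p(i)$, and so would equal $i$. Then $j$ would be a descendant of $i$, contrary to the numbering.

Consequently, any attribute that $J_i$ shares with an earlier marked bag lies in $I_i$. By Lemma 2.2(a), $J_i$ is also independent of the earlier marked bags given $S\cup I_i$. Hence

$$P[S\cup J_1\cup\dots\cup J_m]=P[S]\prod_{i=1}^mP[J_i\mid S\cup I_i].$$

**Step 3: Separating the factors.** Replace the $i$th factor by

$$P[J_i\cap V_1\mid S\cup(I_i\cap V_1)]\;P[J_i\cap V_2\mid S\cup(I_i\cap V_2)].$$

The resulting distribution is separated, because given $S$ each side is generated from its own earlier values alone.

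By Lemma 4.2 and (3), the expected distance under $P$ between the $i$th factor and its replacement is at most $2R(I_i\cup J_i)\le16s\theta$. By (F1), the total distance is at most $16s\theta m\le32s|A|\theta$. Marginalizing to $S\cup A$ preserves both this bound and separation. Therefore $R(A)\le128s|A|\theta$. □
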